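# Safe Stratified Prediction-Powered Inference via Mean-Preserving Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified prediction-powered inference (StratPPI) uses an autorater to form strata, to correct the estimate within each stratum, and to allocate human labels. With oracle tuning it is asymptotically no worse than averaging random human labels. In this paper we ask how much of its gain is available to a *safe* procedure, whose mean squared error never exceeds that of the classical average, for any budget and any label distribution. We find the exact optimal asymptotic variance whenever the stratum means are not all equal. The gains from stratification and correction can be kept in full. The allocation, however, must preserve the population mean, and this replaces Neyman's rule by a new one. The optimum is attained by an adaptive design under which the plain average of the human labels is exactly unbiased, safe, and asymptotically normal. For binary labels and equal-mass strata, we also find the optimum when a relative excess risk of $e^{-\gamma n}$ is tolerated. The additional allocations that become available are those under which stratum and label have mutual information at least $\gamma$.

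## 1 Introduction

Human ratings of language model outputs are expensive, and automatic ratings can be wrong in unknown ways. Prediction-powered inference (PPI) combines the two [1, 2]. Much of its appeal is the assurance that a poor autorater will do no harm. That assurance is asymptotic, and at a fixed budget PPI++ can be less accurate than the average of the human labels [16].

The StratPPI method of Fisch et al. [9] also lets the evaluator decide where labels are collected. They show that proportional allocation never increases the asymptotic variance, and they derive the allocation that minimizes it. These two results differ in an important way. Proportional stratification uses no knowledge of the labels, and the resulting average is harmless at every budget. The optimal allocation and tuning parameters must be guessed or learned, and either can go wrong. This suggests a question: *how much of the gain of oracle StratPPI can be obtained by a procedure that is never worse than the classical average?*

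At first the answer seems to be very little. A classical admissibility argument forces such a procedure to report the unweighted mean of its labels, with no rectifier and no stratum weights. We show, however, that the sampling design can do the work of both. The only remaining restriction is that the allocation must leave the expected label unchanged. With two strata this forces proportional allocation. With three or more it generally does not, and the best choice is
$$\rho_k\propto \frac{w_k s_k}{\sqrt{1+\beta(\mu_k-\theta)}}.$$
Here $w_k$, $\mu_k$ and $s_k$ are the mass, mean and residual standard deviation of stratum $k$, $\theta$ is the overall mean, and $\beta$ is a scalar.

There are two technical obstacles. Adaptive sampling normally biases an unweighted mean, and we remove this bias exactly through an antisymmetric update of the sampling quotas. Safety also leaves almost no room for error when the strata are nearly alike. We arrange for the whole cost of adapting to be of second order in the differences between stratum means, so that the gain from stratification pays for it. We then prove a matching lower bound over all adaptive procedures, and determine how it changes when safety is slightly relaxed.

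## 2 Related Work

Mani et al. [16] compute the finite-sample error of PPI++ and identify when it loses to the classical mean. Cai and Rafi [4] show that Neyman allocation [17] estimated from a small pilot can lose to balanced allocation. Lin et al. [14] study when adaptive sampling beats uniform sampling in finite samples, and Liu et al. [15] observe both gains and losses from score-based allocation in language model evaluation. These papers assess particular methods. We characterize what any method can achieve if it is never allowed to lose.

Closest in aim is the robust sampling of Li et al. [13], which protects active inference [22] against poor uncertainty scores. Its guarantee of being no worse than uniform sampling is asymptotic. Adaptive stratified designs can approach the Neyman variance [5, 8, 21], and Armstrong [3] shows that adaptivity cannot improve on such bounds to first order. Our guarantee is exact, and our lower bound for safe procedures is in general strictly above the Neyman variance.

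Self-weighting and balanced designs are standard in survey sampling [6, 7], where the design is based on variables known in advance. Our design must preserve the mean of the unknown outcome itself. It resembles a response-adaptive urn [19], but it avoids the bias that adaptivity usually causes in sample means [18].

Finally, several of our tools are classical. Theorem 1 adapts the admissibility argument of Hodges and Lehmann [12], with the sequential information bound of Wolfowitz [20]. We also use the van Trees inequality [10], defensive mixing of sampling distributions [11], and the method of types.

## 3 Preliminaries

Let $X$, with values in a standard Borel space, contain everything visible about an example before labeling, including the autorater score $f(X)$. The human label $Y$ lies in a finite set $\mathcal Y\subset[0,1]$ with at least two elements. The target is $\theta=\mathbb E[Y]$. We treat the law of $X$ as known, which corresponds to unlimited unlabeled data. The unknown is the conditional law $P(y\mid x)$, on which we assume nothing. Write $\|P-P'\|=\sup_x\sum_y|P(y\mid x)-P'(y\mid x)|$. Proofs are in Appendix A.

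### 3.1 Safe evaluation procedures

Let $Z$ be a known function of $X$ that the evaluator can control. A request for the value $z$ returns a fresh pair $(X,Y)$ drawn conditionally on $Z=z$. In PPI, $Z$ is constant. In StratPPI, it is the stratum index. Taking $Z=X$ allows a free choice of inputs. We assume that requests almost surely avoid any given null set of $Z$, as they do when chosen from an unlabeled pool.

A *procedure with budget $n$* makes requests sequentially, using past data and external randomness, and then reports $\hat\theta$. Its number $M$ of requests is bounded and satisfies $\mathbb E_PM\le n$ for all $P$. Its risk is $R_n(P)=n\,\mathbb E_P(\hat\theta-\theta)^2$. The classical average has risk $\mathrm{Var}_P(Y)$.

**Definition 1.** A procedure is *safe* if $R_n(P)\le \mathrm{Var}_P(Y)$ for every $P$. It is *self-weighting* if, almost surely under every $P$, it takes $n$ labels and reports their unweighted mean $\bar Y$.

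To exclude superefficiency, we compare sequences of procedures by their *local risk* at $P$,
$$\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|P'-P\|\le c/\sqrt n}R_n(P').$$
Our upper bounds also hold with $\limsup$ in place of $\liminf$.

### 3.2 The variance of StratPPI

Suppose $Z\in\{1,\dots,K\}$, with masses $w_k>0$, label means $\mu_k$ and label variances $\sigma_k^2$. Then
$$\mathrm{Var}(Y)=w\cdot\sigma^2+B,\qquad B=\sum_k w_k(\mu_k-\theta)^2 .$$
Let $g(X)$ be a bounded feature vector. Within each stratum, its coordinates are centered, and those that are not identically zero are orthonormal. Put
$$\lambda_k=\mathbb E[Yg(X)\mid Z=k],\qquad s_k^2=\sigma_k^2-\|\lambda_k\|^2=\mathrm{Var}(Y-\lambda_k\cdot g(X)\mid Z=k).$$
StratPPI corresponds to taking $g$ to be the autorater score, standardized within strata. With optimal tuning and sampling fractions $\rho$, its asymptotic variance is [9]
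$$V(\rho)=\sum_k w_k^2s_k^2/\rho_k .$$
Proportional allocation gives $V_{\rm prop}=\sum_kw_ks_k^2$, which is at most the variance of PPI++. Neyman allocation, $\rho_k\propto w_ks_k$, gives $V_{\rm opt}=(\sum_kw_ks_k)^2$.

## 4 Safe stratified inference

We start by showing that safety determines the estimator.

**Theorem 1.** *Every safe procedure is self-weighting.*

With i.i.d. labels, then, no safe procedure gains anything from an autorater. Every improvement must come from the choice of what to label.

### 4.1 Optimal allocation under safety

An unweighted mean taken with sampling fractions $\rho$ is consistent only if $\rho\cdot\mu=\theta$. We call such an allocation *mean-preserving*. For bounded random variables $\mu$ and $s\ge0$, define
$$\Phi(\mu,s)=\max_\beta\Big(\mathbb E\Big[s\sqrt{1+\beta(\mu-\mathbb E\mu)}\Big]\Big)^2, \tag{1}$$
where $\beta$ ranges over the *feasible* values, those with $1+\beta(\mu-\mathbb E\mu)\ge0$ almost surely. Vectors indexed by strata are regarded as random variables under $w$.

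**Proposition 1.** *Assume the $\mu_k$ are not all equal. If all $s_k>0$, then $\Phi(\mu,s)$ is the minimum of $V(\rho)$ over mean-preserving allocations. It is attained at*
$$\rho_k^{\rm safe}(\mu,s)\propto\frac{w_ks_k}{\sqrt{1+\beta^*(\mu_k-\theta)}},$$
*where $\beta^*$ is the maximizer in (1). For any $s\ge0$ we have $V_{\rm opt}\le\Phi\le V_{\rm prop}$. The first inequality is an equality if and only if $\sum_kw_ks_k(\mu_k-\theta)=0$. The second is an equality if and only if $s_k^2$ is an affine function of $\mu_k$.*

The next result applies to any $Z$. Define
$$\mu(Z)=\mathbb E[Y\mid Z],\qquad \tau^2(Z)=\mathbb E[\mathrm{Var}(Y\mid X)\mid Z],\qquad V_{\rm safe}(P)=\Phi(\mu(Z),\tau(Z)).$$
In the stratified setting, $\tau_k=s_k$ when $\mathbb E[Y\mid X]$ is affine in $g$ within each stratum.

**Theorem 2.** *Every sequence of self-weighting procedures, and hence every sequence of safe procedures, has local risk at least $V_{\rm safe}(P)$ at every $P$. If the procedures are also unbiased, then $R_n(P)\ge V_{\rm safe}(P)$ for every $n$ and $P$.*

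### 4.2 A design that attains the bound

We return to $K$ strata. A pilot gives estimates $\hat\mu$ and an allocation $\rho=w+d$ with $d\cdot\hat\mu=0$. Sampling at these rates would leave the bias $d\cdot\mu$, and would apply neither weights nor a rectifier. We therefore choose a second direction $v$ with $v\cdot\hat\mu=1$, and consider the shift
$$(v\cdot\mu)\,d-(d\cdot\mu)\,v. \tag{2}$$
This shift is close to $d$ when the pilot is accurate. It is orthogonal to $\mu$ however inaccurate the pilot is. It is also linear in $\mu$, so fresh labels estimate it without bias. Algorithm 1 keeps a vector $Q$ of labels still owed to the strata, and repeatedly adds such estimates to it.

---

**Algorithm 1: Safe stratified inference**

**Definitions:** $m=\lceil\sqrt n\rceil$, $\eta=1/\log n$, and $e_k$ is the $k$th unit vector. The constant $n_0$ depends only on $w$ and $g$. To *spend* $Q$, request $\lfloor Q_k\rfloor$ labels from each stratum $k$. Then assign the remaining requests independently, with probabilities proportional to the fractional parts of the $Q_k$.

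1. If $n<n_0$, spend $Q=nw$ and return $\bar Y$.
2. Request $m$ pilot labels per stratum and set $Q=nw-m\mathbf 1$. Compute the empirical versions $\hat\mu_k,\hat\sigma_k^2,\hat\lambda_k$, and set $\hat s_k^2=\max(\hat\sigma_k^2-\|\hat\lambda_k\|^2,\,1/n)$.
3. Let $a$ and $b$ be strata with the largest and smallest $\hat\mu_k$. If $\hat\mu_a-\hat\mu_b<\eta$, go to step 5. Otherwise set
$$\rho=(1-\eta)\rho^{\rm safe}(\hat\mu,\hat s)+\eta w,\qquad d=\rho-w,\qquad v=\frac{e_a-e_b}{\hat\mu_a-\hat\mu_b}.$$
4. While $\min_kQ_k\ge n^{2/3}$, request a block of $m$ labels, with strata $Z_i$ drawn i.i.d. from $\rho$. Writing $k=Z_i$, compute
$$U_i=1+\frac{v_k(Y_i-\hat\mu_k)}{\rho_k},\qquad D_i=\frac{d_k(Y_i-\hat\mu_k)+w_k\hat\lambda_k\cdot g(X_i)}{\rho_k},\qquad \xi_i=U_id-D_iv .$$
Then update
$$Q\leftarrow Q-\sum_ie_{Z_i}+\Xi,\qquad \Xi=\frac1{m-1}\sum_{i\ne j}U_i\,\xi_j .$$
5. Spend $Q$. Return the unweighted mean $\bar Y$ of all $n$ labels, including the pilot.

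---

Each $\xi_i$ is unbiased for (2). Its noise is also useful. After an accurate pilot, the noise in a label and the effect of the quota change it causes add up to approximately
$$\frac{w_k}{\rho_k}\big(Y_i-\mu_k-\lambda_k\cdot g(X_i)\big),$$
which is the weighted, rectified residual of StratPPI. The extra factor $U_i$ in $\Xi$ is there for safety. Its mean is near one after an accurate pilot, and is zero when the stratum means coincide.

We can now state our main result.

**Theorem 3.** *For a suitable $n_0$, Algorithm 1 has the following properties.*

*(i) It is unbiased and safe for every $n$.*

*(ii) For every $c>0$, $R_n(P)-\Phi(\mu,s)\to0$ uniformly over all $P$ with $B\ge c$.*

*(iii) If $B>0$ and $\Phi(\mu,s)>0$, then $\sqrt n(\bar Y-\theta)\xrightarrow{d}\mathcal N(0,\Phi(\mu,s))$. The interval $\bar Y\pm z_{1-\alpha/2}\sqrt{\Phi(\hat\mu,\hat s)/n}$ then has coverage tending to $1-\alpha$.*

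Since $\Phi\le V_{\rm prop}$, this safe procedure asymptotically matches or beats proportional StratPPI with oracle tuning whenever the stratum means differ. Refining the strata and features closes the remaining gap to Theorem 2.

**Corollary 1.** *For any choice of $Z$, there is a single sequence of safe, unbiased procedures whose local risk equals $V_{\rm safe}(P)$ at every $P$ for which $\mu(Z)$ is not almost surely constant.*

**Example 1** (A discrete judge). Let $Y$ be binary and let $X=Z$ be the judge's verdict, so that $\tau_k^2=s_k^2=\mu_k(1-\mu_k)$. A line meets this parabola in at most two points. Hence $V_{\rm safe}<V_{\rm prop}$ exactly when the $\mu_k$ take at least three values. A yes/no judge permits no safe gain from reallocation. A yes/no/unsure judge with three distinct means always does.

### 4.3 Optimal allocation under approximate safety

We next measure how much depends on safety being exact. For $\gamma>0$, call a sequence of procedures *$\gamma$-safe* if each uses exactly $n$ labels and $R_n(P)\le(1+e^{-\gamma n})\mathrm{Var}_P(Y)$ for all $n$ and $P$. In the setting of Example 1, let $H$ be the binary entropy in nats, and let
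$$I(\rho)=H(\rho\cdot\mu)-\sum_k\rho_kH(\mu_k).$$
This is the mutual information between stratum and label under the allocation $\rho$.

**Theorem 4.** *In the setting of Example 1, let $w_k=1/K$. Fix a nonconstant $\mu\in(0,1)^K$ and $\gamma\ne\max_\rho I(\rho)$. The infimum of the local risk at $\mu$ over all $\gamma$-safe sequences is*
$$V_\gamma=\min\{V(\rho):\ \rho\cdot\mu=\theta\ \text{ or }\ I(\rho)\ge\gamma\}.$$

Thus $V_\gamma=V_{\rm safe}$ once $\gamma$ exceeds the capacity of the channel from stratum to label. When $\gamma$ is below the mutual information at the Neyman allocation, $V_\gamma=V_{\rm opt}$.

## 5 Worked examples

The table evaluates (1) for three discrete judges. Each is unsure on 10% of examples, where $\mu_k=1/2$, and is correct on the rest. The entries are asymptotic effective sample sizes per human label, $\mathrm{Var}(Y)/V$. They are exact calculations.

| Masses $w$ | Means $\mu$ | Proportional | Best safe | Neyman |
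|---|---|---|---|---|
| $(0.9,\,0.1)$ | $(0,\,1/2)$ | 1.9 | 1.9 | 19 |
| $(0.8,\,0.1,\,0.1)$ | $(0,\,1/2,\,1)$ | 5.1 | 15.3 | 51 |
| $(0.45,\,0.1,\,0.45)$ | $(0,\,1/2,\,1)$ | 10 | 100 | 100 |

In every row, Neyman allocation improves on proportional allocation by a factor of ten. A safe procedure obtains a factor of one, three or ten. In the middle row, for instance, $\theta=0.15$, so a mean-preserving allocation can send at most 30% of its labels to the unsure stratum.

## 6 Conclusion

Requiring an evaluation method never to be worse than the classical average leads to a sharp efficiency bound. The estimator must be an unweighted mean, but an adaptive design can reproduce the rectifier and the weights of StratPPI. What is lost is only the freedom to use an allocation that changes the mean label.

**Limitations.** Algorithm 1 establishes what is attainable. Our proof needs a very large $n_0$, and we have run no experiments. We treat scalar means with a known input law, and we do not claim attainment when $\mu(Z)$ is constant. Safety concerns squared error, while coverage remains asymptotic. By Theorem 4, an evaluator who accepts an exponentially small excess risk may recover the Neyman variance. Theorem 2 still applies whenever the reported number is an unweighted mean.

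## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[2] A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. *Ann. Appl. Stat.*, 2026.

[3] T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

[4] Y. Cai, A. Rafi. On the performance of the Neyman allocation with small pilots. arXiv:2206.04643.

[5] A. Carpentier, R. Munos. Finite time analysis of stratified sampling for Monte Carlo. *NeurIPS*, 2011.

[6] W. Cochran. *Sampling Techniques*. Wiley, 1977.

[7] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

[8] P. Étoré, B. Jourdain. Adaptive optimal allocation in stratified sampling methods. arXiv:0711.4514.

[9] A. Fisch, J. Maynez, R. A. Hofer, B. Dhingra, A. Globerson, W. Cohen. Stratified prediction-powered inference for hybrid language model evaluation. arXiv:2406.04291.

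[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[11] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[12] J. Hodges, E. Lehmann. Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*, 1951.

[13] P. Li, T. Zrnic, E. Candès. Robust sampling for active statistical inference. arXiv:2511.08991.

[14] Y.-S. W. Lin, D. W. Ham, I. Bojinov. Benefits and costs of adaptive sampling. arXiv:2604.24652.

[15] Y. Liu, R. Zou, Z. Gui, C. Xue. Human evaluation with automatic scores: separating sampling and estimation gains. arXiv:2610.38282.

[16] P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: non-asymptotic analysis of prediction-powered inference. *ICML*, 2026.

[17] J. Neyman. On the two different aspects of the representative method. *J. R. Stat. Soc.*, 1934.

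[18] J. Shin, A. Ramdas, A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.

[19] L. J. Wei, S. Durham. The randomized play-the-winner rule in medical trials. *JASA*, 1978.

[20] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Stat.*, 1947.

[21] J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808.

[22] T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.

## A Proofs

We first record two lemmas.

**Lemma A.1.** *Let uniformly bounded pairs $(\mu_j,s_j)$ converge in probability to $(\mu,s)$, where $\mu$ is nonconstant. Then $\limsup_j\Phi(\mu_j,s_j)\le\Phi(\mu,s)$. If the convergence is uniform, then $\Phi(\mu_j,s_j)\to\Phi(\mu,s)$.*

*Proof.* For some $c>0$ and all large $j$, the variable $\mu_j-\mathbb E\mu_j$ is above $c$ with positive probability and below $-c$ with positive probability. The maximizers $\beta_j$ are therefore bounded. Take a subsequence attaining the limit superior on which $\beta_j\to\beta$ and the pairs converge almost surely. Then $\beta$ is feasible for $\mu$, and bounded convergence gives the first claim. Under uniform convergence, if $\beta$ is feasible for $\mu$, then $(1-\epsilon)\beta$ is eventually feasible for $\mu_j$. Letting $\epsilon\downarrow0$ gives the second. ∎

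**Lemma A.2.** *Let $Q\ge0$ have an integer sum. Spending $Q$ gives stratum counts $Q+\Delta$ with $\mathbb E\Delta=0$ and*
$$\mathbb E(\mu\cdot\Delta)^2\le\sum_k(Q_k-\lfloor Q_k\rfloor)(\mu_k-\theta)^2\le B/w_{\min}.$$
*Spending $nw$ and reporting $\bar Y$ is unbiased and safe.*

*Proof.* The remaining requests are independent, and their expected number in stratum $k$ is $Q_k-\lfloor Q_k\rfloor$. Bound the variance of each request's stratum mean by its second moment about $\theta$. This gives the display. When $Q=nw$, its middle term is at most $nB$, so the label total has variance at most $n(w\cdot\sigma^2+B)$. ∎

### A.1 Proof of Theorem 1

Under $P_t$, $t\in\mathbb R$, let $Y$ be independent of $X$ with $P_t(y)\propto e^{ty}$. Its mean $\theta_t$ and variance $v_t$ satisfy $\theta_t'=v_t>0$, and $v_t\to0$ as $t\to\pm\infty$. Under any $P$, the transcript of the procedure has the bounded density $\prod_{i\le M}|\mathcal Y|P(Y_i\mid X_i)$ with respect to its law under $P_0$. In particular, we may differentiate expectations in $t$.

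The score is $S_t=\sum_{i\le M}(Y_i-\theta_t)$. By Wald's identities, $\mathbb E_tS_t=0$ and $\mathbb E_tS_t^2\le nv_t$. Let $b(t)=\mathbb E_t\hat\theta-\theta_t$. Safety and Cauchy–Schwarz give
$$b'(t)=\mathbb E_t[(\hat\theta-\theta_t)S_t]-v_t\le0,\qquad |b(t)|\le\sqrt{v_t/n}.$$
Thus $b$ is monotone and vanishes at both ends, so $b\equiv0$. It follows that
$$\mathbb E_t(\hat\theta-\theta_t-S_t/n)^2\le v_t/n-2v_t/n+v_t/n=0 .$$
Hence $\hat\theta=n^{-1}\sum_{i\le M}Y_i+\theta_t(1-M/n)$ almost surely under $P_t$. These laws are equivalent, so two values of $t$ give $M=n$ and $\hat\theta=\bar Y$ under $P_0$. Absolute continuity extends this to every $P$. ∎

### A.2 Proof of Proposition 1

Write $\ell_k=1+\beta(\mu_k-\theta)$ and $F(\beta)=\sum_kw_ks_k\sqrt{\ell_k}$. A mean-preserving $\rho$ has $\rho\cdot\ell=1$, so Cauchy–Schwarz gives $F(\beta)^2\le V(\rho)$.

The feasible $\beta$ form a compact interval with $0$ in its interior. If all $s_k>0$, then $F$ is strictly concave and has infinite slope at both endpoints. Its maximizer is therefore interior, and satisfies $\sum_kw_ks_k(\mu_k-\theta)/\sqrt{\ell_k}=0$. This says that $\rho^{\rm safe}$ is mean-preserving. It also shows that the normalizing constant $\sum_kw_ks_k/\sqrt{\ell_k}$ equals $F(\beta^*)$. Substitution gives $V(\rho^{\rm safe})=F(\beta^*)^2$.

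For any $s\ge0$, we have $F(0)^2=V_{\rm opt}$, and by concavity $0$ is a maximizer exactly when $F'(0)=0$. Also $F(\beta)^2\le V(w)=V_{\rm prop}$, with equality exactly when $s^2$ is a multiple of $\ell$. Some feasible $\ell$ has this property exactly when $s^2$ is affine in $\mu$. ∎

### A.3 Proof of Theorem 2

Fix a feasible $\beta$ and $\delta>0$. Put $\ell=1+\beta(\mu-\theta)$ and $a=\sqrt\ell/(\tau+\delta)$, both bounded functions of $Z$. For small $|t|$, define
$$P_t(y\mid X)=P(y\mid X)\big\{1+t\,a(Z)\,(y-\mathbb E_P[Y\mid X])\big\}.$$
Then $\|P_t-P\|=O(|t|)$ and $\mu_t=\mu+ta\tau^2$. Thus $\theta_t=\theta+\kappa t$, where $\kappa=\mathbb E[a\tau^2]$.

A request at $z$ has Fisher information at most $(1+O(|t|))a^2(z)\tau^2(z)\le(1+O(|t|))\ell(z)$. Scores of successive requests are orthogonal, and $\mathbb E_t\sum_i\mu_t(Z_i)=n\mathbb E_t\bar Y$. Since $\ell$ is affine in $\mu$, the information in the transcript satisfies
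$$\mathcal I_n(t)/n\le 1+\beta(\mathbb E_t\bar Y-\theta_t)+O(|t|). \tag{3}$$
If $\bar Y$ is unbiased, then $\mathcal I_n(0)\le n$, and the Cramér–Rao inequality gives $R_n(P)\ge\kappa^2$.

In general, fix $c$ and consider any subsequence on which $\sup_{|t|\le c/\sqrt n}R_n(P_t)$ is bounded. On this interval the bias is $O(n^{-1/2})$, so (3) gives $\mathcal I_n(t)\le n(1+o(1))$. The van Trees inequality [10] bounds the Bayes squared error below by $\kappa^2/(\mathbb E\mathcal I_n+\mathcal J)$, where $\mathcal J$ is the Fisher information of a smooth prior density vanishing at the endpoints. The squared-cosine prior on the interval has $\mathcal J=\pi^2n/c^2$. Hence the supremum of the risk is at least $\kappa^2/(1+\pi^2/c^2+o(1))$.

Let $c\to\infty$. In both cases, now let $\delta\to0$, so that $\kappa\to\mathbb E[\tau\sqrt\ell]$, and maximize over $\beta$. ∎

### A.4 Proof of Theorem 3

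Lemma A.2 covers $n<n_0$. Below, $L$ denotes a bound of the form $C(\log n)^C$, where $C$ depends only on $w$ and $g$ and may change between lines. We say that the algorithm *adapts* if it reaches step 4.

Since $\rho_k\ge\eta w_k$ and $|v_k|\le1/\eta$, the variables $U_i,D_i,\xi_i$ are bounded by $L$. A block changes each $Q_k$ by at most $mL$, so $Q$ stays nonnegative for large $n$. The coordinates of $d$ and of $v$ sum to zero, so $\sum_kQ_k$ is always the number of unspent labels. Exactly $n$ labels are therefore used, and the number $T$ of blocks is at most $J=\lfloor n/m\rfloor$.

**Step 1: unbiasedness and an exact risk formula.** Condition on a pilot for which the algorithm adapts. The blocks may be regarded as an infinite i.i.d. sequence, with $T$ a stopping time. Put
$$u=v\cdot\mu,\qquad r=d\cdot\mu,\qquad \varepsilon_i=Y_i-\mu_{Z_i}.$$
Since $v\cdot\hat\mu=1$, $d\cdot\hat\mu=0$ and $g$ is centered in each stratum, we have $\mathbb EU_i=u$ and $\mathbb ED_i=r$. Consequently $\mathbb E\Xi=mu(ud-rv)$, and
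$$h_i:=\mu\cdot\xi_i=rU_i-uD_i$$
has mean zero. For each block define
$$W=\sum_i\varepsilon_i+\mu\cdot\Xi=\sum_i(\varepsilon_i+uh_i)+G,\qquad G=\frac1{m-1}\sum_{i\ne j}(U_i-u)h_j .$$
The term $G$ is centered and orthogonal to every function of a single draw. In its square, only terms with the same unordered index pair have nonzero mean. Hence $\mathbb EG^2\le4\,\mathrm{Var}(U)\,\mathbb Eh^2$.

The total stratum counts are $nw+\sum_{j\le T}\Xi_j+\Delta$. Therefore
$$n(\bar Y-\theta)=\sum_{\rm pilot}\varepsilon_i+\sum_{j\le T}W_j+\mu\cdot\Delta+\sum_{\text{step 5}}\varepsilon_i . \tag{4}$$
This also holds, with $T=0$, if the algorithm does not adapt. Each of the four terms has conditional mean zero given the preceding stages. So $\bar Y$ is unbiased, and the terms are orthogonal.

The first term has variance $m\mathbf 1\cdot\sigma^2$. Given the pilot, the second has variance $\mathbb ET\,\mathbb EW^2$, and the expected counts in step 5 are $nw-m\mathbf1+m\,\mathbb ET\,\{u(ud-rv)-\rho\}$. Adding the four variances gives
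$$R_n(P)=w\cdot\sigma^2+\mathbb E\Big[\frac{mT}n\,\Gamma\Big]+\frac{\mathbb E(\mu\cdot\Delta)^2}{n}. \tag{5}$$
Here $\Gamma=0$ if the algorithm does not adapt. Otherwise, with expectations conditional on the pilot,
$$\Gamma=\mathbb E(\varepsilon+uh)^2-\rho\cdot\sigma^2+u(ud-rv)\cdot\sigma^2+\mathbb EG^2/m .$$

**Step 2: two bounds on $\Gamma$.** Since $v$ and $d$ sum to zero, $|u|$, $|r|$ and $|h|$ are at most $L\sqrt B$. Also $\mathbb E\varepsilon^2=\rho\cdot\sigma^2$. After this cancellation, each term of $\Gamma$ is bounded by $L$ times a product of at least two of these three quantities. Thus, for every pilot,
$$|\Gamma|\le LB. \tag{6}$$

Let $\delta=n^{-1/5}$. Let $\mathcal E$ be the event that, in every stratum, the pilot averages of $Y$, $Y^2$ and each coordinate of $Yg$ are within $\delta$ of their means. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le C\exp(-n^{1/10}/C)$.

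Suppose $\mathcal E$ holds and the algorithm adapts. Then $u=1+O(L\delta)$ and $r=O(L\delta)$. Since $\rho_k-d_k=w_k$, a draw from stratum $k$ has
$$\varepsilon+uh=\varepsilon-D+O(L\delta)=\frac{w_k}{\rho_k}(\varepsilon-\lambda_k\cdot g)+O(L\delta).$$
It follows that
$$\mathbb E(\varepsilon+uh)^2=V(\rho)+O(L\delta),\qquad \Gamma=V(\rho)-w\cdot\sigma^2+O(L\delta). \tag{7}$$
Let $\hat V$ be $V$ with $\hat s$ in place of $s$. The two differ by $O(L\delta)$ at $\rho$ and at $w$. Proposition 1 and convexity give $\hat V(\rho)\le\hat V(w)$. Since $V(w)\le w\cdot\sigma^2$, we obtain $\Gamma\le L\delta$.

**Step 3: safety.** If $\mathcal E$ holds and the algorithm adapts, the range of $\mu$ is at least $\eta-2\delta\ge\eta/2$. Then $B\ge w_{\min}\eta^2/16$, so $\Gamma\le L\delta\le B/4$ for large $n$. By (6), $\mathbb E[|\Gamma|\mathbf 1_{\mathcal E^c}]\le LB\,\mathbb P(\mathcal E^c)\le B/4$ for large $n$. By Lemma A.2, the last term of (5) is at most $B/2$ once $n\ge2/w_{\min}$.

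None of these thresholds depends on $P$. Take $n_0$ above all of them. Since $mT\le n$, (5) gives $R_n(P)\le w\cdot\sigma^2+B=\mathrm{Var}(Y)$. This proves (i).

**Step 4: the limiting risk.** Let $B\ge c$, and condition on a pilot in $\mathcal E$. All estimates below are uniform in $P$ and in this pilot. For large $n$ the algorithm adapts. The increments of $Q$ are bounded by $mL$ and have mean $-mw+O(mL\delta)$. Let $Q^{(j)}$ be the value after $j$ blocks, ignoring the stopping rule. Kolmogorov's maximal inequality gives
$$\max_{j\le J}\|Q^{(j)}-(n-jm)w\|_\infty\le m+nL\delta+O_p(mL\sqrt J)=o_p(n).$$
The loop stops only when a coordinate falls below $n^{2/3}$. Hence $mT/n\to1$ in probability, and therefore in mean.

The allocation $\rho$ is mean-preserving for $\hat\mu$ and is at least $(1-\eta)\rho^{\rm safe}(\hat\mu,\hat s)$ in each coordinate. Therefore
$$\Phi(\hat\mu,\hat s)\le\hat V(\rho)\le\Phi(\hat\mu,\hat s)/(1-\eta).$$
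By Lemma A.1, $\Phi$ is uniformly continuous on the compact set of $(\mu,s)\in[0,1]^{2K}$ with $B\ge c/2$. So $V(\rho)=\Phi(\mu,s)+o(1)$. Substituting (7) into (5), and using (6) on $\mathcal E^c$, proves (ii).

**Step 5: normality.** The first, third and fourth terms of (4) have variances $O(m)$, $O(1)$ and $O(\mathbb E[n-mT])$, all of which are $o(n)$. Given a pilot in $\mathcal E$, we have $\mathbb EW^2=O(m)$. Extending the second term from $T$ to $J$ blocks therefore changes it by a variable of variance $O(m\,\mathbb E[J-T])=o(n)$. Removing the $G$ terms changes it by a variable of variance at most $JL=o(n)$.

What remains is a sum of $mJ\sim n$ conditionally i.i.d. centered variables $\varepsilon_i+uh_i$. They are bounded by $L$, and their variance tends to $\Phi(\mu,s)>0$. The Berry–Esseen theorem gives the normal limit, uniformly over these pilots. Finally, $\Phi(\hat\mu,\hat s)$ is consistent by Lemma A.1, which gives the coverage claim. ∎

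### A.5 Proof of Corollary 1

Choose increasing finite $\sigma$-fields $\mathcal F_j$ generating $\sigma(Z)$, and increasing finite $\sigma$-fields $\mathcal G_j\supset\mathcal F_j$ generating $\sigma(X)$. At level $j$, use the non-null atoms of $\mathcal F_j$ as strata. A stratum is sampled by drawing $Z$ from its known conditional law and requesting that value. Within each stratum, let $g$ be an orthonormal basis of the centered $\mathcal G_j$-measurable functions. By martingale convergence, in $L^1$,
$$\mu^{(j)}=\mathbb E[Y\mid\mathcal F_j]\to\mu(Z),\qquad (s^{(j)})^2=\mathbb E\big[Y^2-\mathbb E[Y\mid\mathcal G_j]^2\,\big|\,\mathcal F_j\big]\to\tau^2(Z).$$
Replacing $P$ by $P'$ changes these variables by $O(\|P'-P\|)$, uniformly in $j$.

Run Algorithm 1 at level $j(n)$. Let $j(n)\to\infty$ so slowly that the error in Theorem 3(ii), with $c=1/j(n)$, is eventually at most $1/j(n)$. This choice does not depend on $P$, and every procedure in the sequence is safe and unbiased.

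If $\|P_n-P\|\to0$, the between-strata variance under $P_n$ tends to $\mathrm{Var}(\mu(Z))>0$. Lemma A.1 then gives $\limsup_nR_n(P_n)\le V_{\rm safe}(P)$. Theorem 2 gives the matching lower bound. ∎

### A.6 Proof of Theorem 4

We identify $P$ with its vector of means, and write $S=n\bar Y$. Let $\mathcal R$ be the compact set of allocations in the definition of $V_\gamma$.

**Lower bound.** Let $P_p$ be the law with every mean equal to $p$, and let $\bar P=\int_0^1P_p\,dp$ be the mixture of the transcript laws. Under $P_p$, the likelihood is proportional to $p^S(1-p)^{n-S}$. The risk must vanish at $p=0$ and $p=1$, so $\hat\theta=\bar Y$ when $S\in\{0,n\}$. Otherwise $\bar Y$ is the mean of the $\mathrm{Beta}(S,n-S)$ law. Hence
$$\int_0^1\frac{\mathbb E_p(\hat\theta-\bar Y)^2}{p(1-p)}\,dp=\int_0^1\frac{\mathbb E_p[(\hat\theta-p)^2-(\bar Y-p)^2]}{p(1-p)}\,dp\le\frac{e^{-\gamma n}}n .$$
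In particular, $\bar P(|\hat\theta-\bar Y|>\delta)\le e^{-\gamma n}/\delta^2$ for each $\delta>0$.

Now consider $\mu'=\mu+t/\sqrt n$ with $t\in[-c,c]^K$, along any subsequence on which the maximal risk over this cube is bounded. Let $\hat\rho$ be the realized sampling fractions. By Chebyshev's inequality for martingales, stratum $k$ yields $n\hat\rho_k\mu_k+o_p(n)$ ones, uniformly in $t$. Since $\int_0^1p^S(1-p)^{n-S}dp\ge e^{-nH(\bar Y)}/(n+1)$, we obtain
$$\bar Y=\hat\rho\cdot\mu+o_p(1),\qquad \log(dP_{\mu'}/d\bar P)\le nI(\hat\rho)+o_p(n).$$
A change of measure shows that the event $\{I(\hat\rho)\le\gamma-\delta,\ |\hat\theta-\bar Y|>\delta\}$ has probability tending to zero under $P_{\mu'}$. Also $\hat\theta\to\theta$ in probability. By compactness, $\mathrm{dist}(\hat\rho,\mathcal R)\to0$ in probability, uniformly in $t$.

Give the $t_k$ independent priors $q(t)\propto\cos^4(\pi t/2c)$. The function $-(\log q)''$ is nonnegative and has prior mean $4\pi^2/(3c^2)$. Let $A_k$ be its posterior mean in coordinate $k$. By Markov's inequality, all $A_k\le1/c$ with probability $1-O(1/c)$.

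The $t_k$ are independent under the posterior. In coordinate $k$, the negative second derivative of the log likelihood is $\hat\rho_k/\sigma_k^2+o_p(1)$, uniformly on $[-c,c]$. Each posterior density $\varphi$ vanishes at the endpoints together with its derivative. Integration by parts and Cauchy–Schwarz then show that its variance is at least $1/\int(-\log\varphi)''\varphi$. The posterior variance of $w\cdot t$ is therefore at least
$$\sum_k\frac{w_k^2}{\hat\rho_k/\sigma_k^2+A_k+o_p(1)}.$$
So the limit inferior of the Bayes risk is at least
$$(1-O(1/c))\,\min_{\rho\in\mathcal R}\sum_k\frac{w_k^2}{\rho_k/\sigma_k^2+2/c}.$$
By monotonicity and compactness, this tends to $V_\gamma$ as $c\to\infty$.

**Upper bound.** If $V_\gamma=V_{\rm safe}$, use Theorem 3. Otherwise $\gamma<\max I$. By concavity of $I$, we can choose a positive allocation $\rho$ and a number $\gamma'$ such that $I(\rho)>\gamma'>\gamma$, $V(\rho)<V_{\rm prop}$, and $V(\rho)$ is arbitrarily close to $V_\gamma$. From now on, write $\mu^0$ for the fixed vector and $\mu$ for a general one.

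Fix a small $\zeta>0$ and take $m=\lceil\sqrt n\rceil$ pilot labels per stratum. A permutation $\pi$ of the strata *matches* if $\|\hat\mu-\pi\mu^0\|_\infty\le\zeta$. If none matches, spend $nw-m\mathbf 1$ and report $\bar Y$.

Otherwise choose a matching $\pi$ uniformly, and allocate the remaining labels by applying $\pi$ to a fixed rounding of $(n-Km)\rho$. Let $\hat I$ be the empirical mutual information between stratum and label in the full sample. Report the stratified mean of the post-pilot labels if $\hat I>\gamma'$, and report $\bar Y$ otherwise. We check $\gamma$-safety for large $n$ in three cases. For smaller $n$ we use Lemma A.2.

*Case 1: $\mu$ is within $2\zeta$ of a permutation of $\mu^0$.* Except with probability $e^{-\Omega(\sqrt n)}$, a chosen $\pi$ satisfies $\|\mu-\pi\mu^0\|_\infty\le2\zeta$. For small $\zeta$, continuity shows that $\pi\rho$ then has variance below $w\cdot\sigma^2$ and mutual information above $\gamma'$, with fixed margins. By Hoeffding's inequality, $\hat I>\gamma'$ except with exponentially small probability. Without a match, the design is proportional. The pilot contributes $o(1)$ to the risk, so $R_n\le w\cdot\sigma^2+o(1)$. This is below $\mathrm{Var}(Y)$, because $B$ is bounded away from zero in this case.

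If $\mu\to\mu^0$, then except with probability $e^{-\Omega(\sqrt n)}$ there is a match and the chosen $\pi$ fixes $\mu^0$. So the local risk at $\mu^0$ is $V(\rho)$.

In the other two cases, a match has probability $e^{-\Omega(\sqrt n)}$, even if two pilot labels are set arbitrarily. We compare with the reference procedure that always spends $nw-m\mathbf1$ after the pilot and reports $\bar Y$. By Lemma A.2, its risk is at most $\mathrm{Var}(Y)-B/2$ for large $n$.

*Case 2: Case 1 fails and the range of $\mu$ is at least $1/n$.* The two procedures differ only after a match. Their risks therefore differ by at most $ne^{-\Omega(\sqrt n)}$. This is below $B/2$, since $B\ge1/(4Kn^2)$.

*Case 3: the range of $\mu$ is below $1/n$.* First consider the variant of our procedure that always reports $\bar Y$. Let $\Psi(\mu)$ be its risk minus the reference risk. This is a symmetric polynomial in $\mu$. It vanishes at constant vectors, where both procedures average $n$ i.i.d. labels. By symmetry, its gradient vanishes there too.

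Draw $n$ potential labels per stratum in advance. Then $\Psi$ is the expectation of a polynomial in $\theta$ of degree at most two, whose coefficients are $O(n)$ and vanish unless there is a match. Each second derivative of $\Psi$ is a sum of $O(n^2)$ expectations of this kind, with at most two labels fixed. Taylor expansion about $\theta\mathbf1$ gives $|\Psi(\mu)|\le n^3e^{-\Omega(\sqrt n)}B\le B/2$. The variant thus has risk at most $\mathrm{Var}(Y)$.

Our procedure adds at most $n\,\mathbb P(\hat I>\gamma')$ to this risk, and that event requires $0<S<n$. Put $a=\max_k\mu_k$ and $b=1-\min_k\mu_k$. Then $a\le K\theta$, $b\le K(1-\theta)$ and $a+b\le1+1/n$. A given string of labels with $S$ ones therefore has probability at most
$$a^Sb^{n-S}\le K^2\theta(1-\theta)\,a^{S-1}b^{n-S-1}\le\theta(1-\theta)\,e^{-nH(S/n)+o(n)}.$$
A table with stratum counts $n_k$ and label averages $\bar Y_k$ arises from at most $\exp\{\sum_kn_kH(\bar Y_k)\}$ strings. Its probability is thus at most $\theta(1-\theta)e^{-n\hat I+o(n)}$. There are polynomially many tables, so for large $n$,
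$$n\,\mathbb P(\hat I>\gamma')\le\theta(1-\theta)\,e^{-\gamma'n+o(n)}\le e^{-\gamma n}\,\mathrm{Var}(Y).$$
All the estimates are uniform in $\mu$, so the sequence is $\gamma$-safe. ∎
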